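\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,enumerate,mathrsfs}
\def\m{\mathcal}
\def\mb{\mathbf}
\def\PX{\mathscr{P}(\mathcal{X})}
\def\Ex{\mathbb{E}}
\def\eps{\varepsilon}
\def\pmd{p_{\scriptscriptstyle MD}}
\def\pfa{p_{\scriptscriptstyle FA}}
\newcommand{\dfn}{\stackrel{\textnormal{def}}{=}}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\begin{document}

\title{A Note on the Communication Cost of the R\'enyi Exponent in Two-Sensor Composite Hypothesis Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shayevitz's two-sensor testing problem over a finite alphabet $\m{X}$ is studied when the sensors can exchange only one of $M$ messages, with interaction and shared randomness allowed. The optimal miss-detection exponent is found for every $M$. For vanishing false alarm it is at least $1-1/M$ times the centralized exponent, and a four-letter example shows that this is tight. For completely unknown noise and a known pair of distinct, fully supported signal distributions, the R\'enyi exponent is missed by $(c+o(1))/M^2$, with $c>0$ explicit. In the same setting, if a fixed false-alarm level must hold for all noise distributions at each sample size $n$, the centralized second-order term is attained if and only if $M/n^{1/4}\to\infty$. Under that false-alarm constraint, a rule serving all signal distributions above a fixed positive floor can keep its loss in log-probability to $O(\sqrt n)$ if and only if $M$ is at least of order $n^{(|\m{X}|-1)/2}$.
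\end{abstract}

\section{Introduction}
The R\'enyi divergence of order $\alpha\in(0,1)$ has an operational meaning in detection, due to Shayevitz \cite{Shayevitz}. Two sensors collect fractions $\alpha$ and $1-\alpha$ of $n$ independent samples. They either see a phenomenon, through distributions $P_1$ and $P_2$, or both see noise with one common unknown distribution. The best miss-detection exponent is then $(1-\alpha)D_\alpha(P_1\|P_2)$. This exponent has reappeared in two-sample testing \cite{ZhouTanMotani,Zhu,Grootveld}, and the $\sqrt n$ correction to it was recently computed for a class of universal tests \cite{Harsha}. These results all let the detector see both samples.

The sensors, however, are separate devices. It is observed in \cite{Shayevitz} that combining two local binary decisions can fail completely, since neither sensor can check that the noise is common. The remedy given there is to compare the two empirical distributions, and sending one of them takes about $(|\m{X}|-1)\log_2 n$ bits. This note determines how far that cost can be lowered.

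The question belongs to the theory of zero-rate multiterminal detection. For a simple null hypothesis and a positive alternative, one bit attains the optimal zero-rate exponent \cite{Han87,ShalabyPapamarcou}, and interaction does not help \cite{Katz}. The second-order term for a simple null and type-based encoders was found by Watanabe \cite{Watanabe}. The closest earlier work is that of Shalaby and Papamarcou \cite{ShalabyPapamarcou}, who treated composite hypotheses with fixed codebook sizes and expressed the exponent as an optimization over partitions; see also \cite{Escamilla} for finitely many hypotheses and several detectors. To our knowledge, it was not known how quickly the centralized performance is approached as the codebook grows, or how many messages the second-order term requires when the noise is unknown.

Section \ref{sec:prelim} sets up the problem. In Section \ref{sec:char}, the optimal exponent with $M$ messages is characterized by a version of the variational formula of \cite{Shayevitz} in which one noise distribution is replaced by a chain of them. Section \ref{sec:prop} derives the worst-case loss, a fraction $1/M$, and the loss of order $1/M^2$ for a single fully supported pair $(P_1,P_2)$. Section \ref{sec:grow} contains the main result. There $M$ grows with $n$, the false-alarm level is imposed uniformly over the noise, and the loss for such a pair is found up to a factor $1+o(1)$ whenever $1\ll M\ll\sqrt{n/\log n}$. It follows that $\frac14\log_2 n+\omega(1)$ bits are necessary and sufficient for second-order optimality. The same section treats rules that, like the one in \cite{Shayevitz}, do not depend on $(P_1,P_2)$. To keep their loss at $O(\sqrt n)$ over distributions bounded away from zero, half the bits of the empirical distribution are necessary and sufficient, up to an additive constant.

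\section{Preliminaries}\label{sec:prelim}
\subsection{The Two-Sensor Problem}
Logarithms are natural unless marked otherwise. Let $\m{X}$ be a finite alphabet, $d\dfn|\m{X}|-1\geq1$, and let $\PX$ be the set of distributions on $\m{X}$. The support of $P$ is $S(P)$, and $Q\ll P$ means $S(Q)\subseteq S(P)$. For a family $\mb{P}$, write $D(Q\|\mb{P})\dfn\inf_{P\in\mb{P}}D(Q\|P)$.

Fix $\alpha\in(0,1)$ and $\beta\dfn1-\alpha$; the sampling ratio of \cite{Shayevitz} is $\lambda=\beta/\alpha$. Sensor 1 has $n_1=\lfloor\alpha n\rfloor$ samples and Sensor 2 has $n_2=n-n_1$ samples, with types (empirical distributions) $\pi_1$ and $\pi_2$. Rounding only produces terms that are absorbed in the error terms below. Three nonempty families $\mb{P_1},\mb{P_2},\mb{Q}\subseteq\PX$ are given. If the phenomenon is present, the samples have law $P_1^{n_1}\times P_2^{n_2}$ for some $P_i\in\mb{P_i}$. Otherwise they have law $Q^n$ for some $Q\in\mb{Q}$. Put
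\begin{equation*}
f(Q)\dfn\alpha D(Q\|\mb{P_1}),\qquad g(Q)\dfn\beta D(Q\|\mb{P_2}),\qquad E^*\dfn\inf_{Q\in\mb{Q}}\{f(Q)+g(Q)\}.
\end{equation*}
The quantity $E^*$ is the centralized exponent of \cite{Shayevitz}. For a pair with intersecting supports, let
\begin{equation*}
R=R(P_1,P_2)\dfn-\log\sum_{x\in\m{X}}P_1(x)^\alpha P_2(x)^\beta=\beta D_\alpha(P_1\|P_2),\qquad Q^*\dfn e^{R}P_1^\alpha P_2^\beta .
\end{equation*}
Substitution gives
\begin{equation}\label{eq:identity}
\alpha D(Q\|P_1)+\beta D(Q\|P_2)=R+D(Q\|Q^*).
\end{equation}
Thus for $\mb{Q}=\PX$, the exponent $E^*$ is $\beta$ times the R\'enyi divergence between the two families.

The functions $f$ and $g$ are lower semicontinuous. Indeed, if $Q_k\to Q$ and $P_k\in\mb{P}$ converge to $P$, then $\liminf D(Q_k\|P_k)\geq D(Q\|P)=\lim D(Q\|P_k)\geq D(Q\|\mb{P})$, and $\PX$ is compact.

We use three standard facts.
\begin{lemma}\label{lem:facts}
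Let $\pi$ be the type of $k\geq2$ i.i.d.\ samples $X_1,\dots,X_k$ from $Q$.
\begin{enumerate}[(i)]
\item There are at most $(k+1)^d$ types, and $\Pr(\pi=Q')\leq e^{-kD(Q'\|Q)}$.
\item $\Ex\|\pi-Q\|_1^2\leq d/k$ and $\Ex\|\sqrt\pi-\sqrt Q\|_2^2\leq d/k$.
\item For $\varphi:\m{X}\to[-K,K]$, the samples can be coupled with a standard normal $Z$ so that, with probability at least $1-1/k$,
\begin{equation*}
\Big|\sum_{i=1}^k\varphi(X_i)-k\,\Ex_Q\varphi-\sqrt{k\,{\rm Var}_Q\varphi}\;Z\Big|\leq C\log k,
\end{equation*}
where $C$ depends only on $K$ and $d$.
\end{enumerate}
\end{lemma}
For (i) see \cite{CsiszarKorner}. Both squared distances in (ii) are at most $\chi^2(\pi\|Q)$, whose mean is at most $d/k$. Item (iii) follows from the Koml\'os--Major--Tusn\'ady theorem \cite{KMT}.\footnote{That theorem couples the empirical distribution function $\hat F_k$ of $k$ uniform variables with a Brownian bridge $B$ so that $\Pr(\sup_t|k(\hat F_k(t)-t)-\sqrt kB(t)|>c_1\log k+r)\leq c_2e^{-c_3r}$ for all $r>0$, with absolute positive constants. Apply it at the endpoints of consecutive intervals of lengths $Q(x)$.}

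\subsection{Protocols}
In an \textit{$M$-protocol} $\Omega_n$, the sensors share a random seed independent of the samples. They communicate in any number of rounds, and for each value of the seed at most $M$ transcripts (``messages'') are possible. Each sensor then decides whether to raise an alarm. The protocol \textit{accepts}, i.e., declares that there is no phenomenon, if neither does. An exchange of at most $k$ bits in total is a $2^k$-protocol, and the combination of local decisions considered in \cite{Shayevitz} is a $1$-protocol. We write $\pfa(\Omega_n|Q)$ for the probability of an alarm under $Q^n$, and $\pmd(\Omega_n|P_1,P_2)$ for the probability of acceptance under $P_1^{n_1}\times P_2^{n_2}$.

The inputs that produce a given transcript form a product set \cite{KushilevitzNisan}. Hence, for each seed, the acceptance region has the form
\begin{equation}\label{eq:rect}
\bigcup_{m=1}^M A_m\times B_m,\qquad A_m\subseteq\m{X}^{n_1},\quad B_m\subseteq\m{X}^{n_2}.
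\end{equation}
Our converses use nothing else about the protocol.

A \textit{threshold protocol} is a one-way protocol given by a level $\gamma$ and at most $M$ real thresholds, which may depend on the seed. Let $F_i\dfn n_iD(\pi_i\|\mb{P_i})$. Sensor 1 sends the index of the largest threshold $a\leq F_1$; if there is none, it sends any index and raises an alarm. Sensor 2 raises an alarm if $F_2<\gamma-a$. The protocol therefore accepts exactly when $[\gamma-F_2,F_1]$ contains a threshold. This requires $F_1+F_2\geq\gamma$, so by Lemma \ref{lem:facts}(i)
\begin{equation}\label{eq:thr}
\pmd(\Omega_n|P_1,P_2)\leq(n+1)^{2d}e^{-\gamma}\qquad\text{for all }P_1\in\mb{P_1},\ P_2\in\mb{P_2}.
\end{equation}

\section{Characterization}\label{sec:char}
For $\eps\in[0,1)$, let $E_M(\eps)$ be the supremum of
\begin{equation*}
\inf_{P_1\in\mb{P_1},P_2\in\mb{P_2}}\ \liminf_{n\to\infty}-\frac1n\log\pmd(\Omega_n|P_1,P_2)
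\end{equation*}
over sequences of $M$-protocols with $\limsup_n\pfa(\Omega_n|Q)\leq\eps$ for every $Q\in\mb{Q}$. The criterion of \cite{Shayevitz} corresponds to $\eps=0$.

\begin{theorem}\label{thm:char}
For any families, any $M\geq1$ and any $\eps\in[0,1)$, with $N=\lfloor M/(1-\eps)\rfloor$,
\begin{equation}\label{eq:chain}
E_M(\eps)=\inf_{Q_0,\dots,Q_N\in\mb{Q}}\ \max_{1\leq j\leq N}\big\{\alpha D(Q_{j-1}\|\mb{P_1})+\beta D(Q_j\|\mb{P_2})\big\}.
\end{equation}
\end{theorem}

\begin{remark}
For one-way communication, formulas in terms of optimal partitions appear in \cite{ShalabyPapamarcou,Escamilla}. The pigeonhole and change-of-measure steps below follow the pattern of such converses. What is added is the solution of the partition problem in the present model, and its extension to interaction, shared randomness and every $\eps$. The solution adapts the greedy proof of Gallai's theorem that the fewest points piercing a finite family of intervals equals the largest number of disjoint members.
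\end{remark}

The converse rests on a finite-length bound that is used again in Section \ref{sec:grow}.

\begin{lemma}\label{lem:collision}
Let $\Omega_n$ be an $M$-protocol with $\pfa(\Omega_n|Q_i)\leq\eps'$ for distributions $Q_0,\dots,Q_N$, not necessarily distinct. Suppose $\theta>0$ satisfies $c\dfn(N+1)(1-\eps'-3\theta)-M>0$. Then there are $i<j$ such that, for all $P_1,P_2$ with $Q_i\ll P_1$ and $Q_j\ll P_2$,
\begin{equation*}
-\log\pmd(\Omega_n|P_1,P_2)\leq n_1D(Q_i\|P_1)+n_2D(Q_j\|P_2)+2K\sqrt{\frac{dn}{\theta}}+\log\frac{(N+1)^2M^2}{c\,\theta^2}.
\end{equation*}
Here $K$ is any bound on $|\log(Q_i/P_1)|$ over $S(Q_i)$ and on $|\log(Q_j/P_2)|$ over $S(Q_j)$.
\end{lemma}
\begin{IEEEproof}
Let $T_i$ be the set of sequences in $S(Q_i)^{n_1}$ with $\|\pi_1-Q_i\|_1^2\leq d/(\theta n_1)$, and define $T_i'$ likewise for Sensor 2. By Lemma \ref{lem:facts}(ii), each has probability at least $1-\theta$ under $Q_i$. Given the seed, say that the $m$th rectangle in (\ref{eq:rect}) \textit{serves} $i$ if
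\begin{equation*}
Q_i^{n_1}(A_m\cap T_i)\,Q_i^{n_2}(B_m\cap T_i')\geq\theta/M .
\end{equation*}
If no rectangle serves $i$, the accepted part of $T_i\times T_i'$ has $Q_i^n$-probability less than $\theta$. Averaged over the seed, that probability is at least $1-\eps'-2\theta$. So $i$ is served with probability at least $1-\eps'-3\theta$, and the expected number of served indices is at least $M+c$.

When $k$ indices are served, at least $k-M$ pairs share a serving rectangle. Some pair $i<j$ therefore shares one with probability at least $c/(N+1)^2$. For a shared rectangle, both $Q_i^{n_1}(A_m\cap T_i)$ and $Q_j^{n_2}(B_m\cap T_j')$ are at least $\theta/M$. On $T_i$ we have $\log(Q_i^{n_1}/P_1^{n_1})\leq n_1D(Q_i\|P_1)+K\sqrt{dn/\theta}$, whence
\begin{equation*}
P_1^{n_1}(A_m)\geq\frac\theta M\exp\big(-n_1D(Q_i\|P_1)-K\sqrt{dn/\theta}\big).
\end{equation*}
Multiply by the corresponding bound on $P_2^{n_2}(B_m)$ and average over the seed.
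\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:char}]
We begin with the converse. Since $(N+1)(1-\eps)>M$, we may fix $\eps'>\eps$ and $\theta>0$ with $c>0$. Take an admissible sequence of protocols and any $Q_0,\dots,Q_N\in\mb{Q}$. Lemma \ref{lem:collision} applies for all large $n$, and one pair $(i,j)$ occurs infinitely often. Letting $n\to\infty$ along that subsequence, and then taking the infimum over $(P_1,P_2)$, gives
\begin{equation}\label{eq:pairs}
E_M(\eps)\leq\max_{i<j}\{f(Q_i)+g(Q_j)\}.
\end{equation}
Choosing all the $Q_i$ equal shows that $E_M(\eps)\leq E^*$. For a general chain, let $t\dfn\max_j\{f(Q_{j-1})+g(Q_j)\}$. If $t\geq E^*$, then $E_M(\eps)\leq t$. If $t<E^*$, then $f(Q_{j-1})+g(Q_j)<f(Q_j)+g(Q_j)$ for every $j$. In that case $f(Q_j)$ increases with $j$, and the right side of (\ref{eq:pairs}) equals $t$. This proves the converse.

For achievability, let $t$ be positive and smaller than the right side of (\ref{eq:chain}); if there is no such $t$, there is nothing to prove. Set $\mb{Q}_1\dfn\mb{Q}$ and, for $j=1,\dots,N$,
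\begin{equation*}
a_j\dfn\inf_{Q\in\mb{Q}_j}f(Q),\qquad\mb{Q}_{j+1}\dfn\{Q\in\mb{Q}_j:a_j+g(Q)<t\}.
\end{equation*}
For any $Q_j\in\mb{Q}_{j+1}$ there is $Q_{j-1}\in\mb{Q}_j$ with $f(Q_{j-1})+g(Q_j)<t$. A member of $\mb{Q}_{N+1}$ would thus produce a chain of value less than $t$, so $\mb{Q}_{N+1}$ is empty. Every $Q\in\mb{Q}$ therefore lies in some $\mb{Q}_j\setminus\mb{Q}_{j+1}$, and $a_j'\dfn\min\{a_j,t\}$ satisfies
\begin{equation*}
t-g(Q)\leq a_j'\leq f(Q).
\end{equation*}
Fix $\theta>0$. Use the threshold protocol with level $\gamma=n(t-2\theta)$ and thresholds $n(a_j'-\theta)$, where $j$ ranges over a uniformly random $M$-subset of $\{1,\dots,N\}$. Under $Q$, the law of large numbers and lower semicontinuity show that the threshold associated with $Q$ lies in $[\gamma-F_2,F_1]$ with probability tending to one. It is selected with probability $M/N\geq1-\eps$. The false-alarm constraint thus holds, and by (\ref{eq:thr}) the exponent is at least $t-2\theta$.
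\end{IEEEproof}

\section{Properties of the Exponent}\label{sec:prop}
Write $E_M\dfn E_M(0)$. By Theorem \ref{thm:char}, a positive $\eps$ only changes the value of $M$.

\subsection{Arbitrary Families}
\begin{enumerate}[1.]
\item \textit{For $\eps<1/(M+1)$ we have $E_M(\eps)=E_M$, and neither interaction nor randomness increases the exponent.}

\qquad\textit{Proof:} In this range $N=M$, and the protocol constructed above is deterministic and one-way.

\item\label{prop:lb} \textit{$E_M\geq(1-1/M)E^*$ for every $M\geq2$.}

\qquad\textit{Proof:} The $M$ terms under the maximum in (\ref{eq:chain}) sum to at least $\sum_{j=1}^{M-1}(f(Q_j)+g(Q_j))\geq(M-1)E^*$.

\item \textit{For every $E>0$ there are compact convex families on four letters such that, with $\mb{Q}=\PX$, we have $E^*=E$ and $E_M=(1-1/M)E$ for all $M$.}

\qquad\textit{Proof:} Let $\zeta_1=e^{-E/\alpha}$, $\zeta_2=e^{-E/\beta}$, and
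\begin{align*}
\mb{P_1}&=\big\{\big(1-p,\ p\zeta_1,\ p(1-\zeta_1),\ 0\big):p\in[0,1]\big\},\\
\mb{P_2}&=\big\{\big((1-p)\zeta_2,\ p,\ 0,\ (1-p)(1-\zeta_2)\big):p\in[0,1]\big\}.
\end{align*}
The sum $f+g$ is finite only at distributions $Q=(1-t,t,0,0)$. For these, $p=t$ is optimal in both families, giving $f(Q)=tE$ and $g(Q)=(1-t)E$. Hence $E^*=E$. The chain with $t=j/M$, $j=0,\dots,M$, has value $(1-1/M)E$. Property \ref{prop:lb} gives the reverse inequality, which is trivial for $M=1$.
\end{enumerate}

\subsection{A Single Pair}\label{subsec:pair}
Now let $\mb{Q}=\PX$ and $\mb{P_i}=\{P_i\}$, where $P_1\neq P_2$ have full support. Then $E^*=R$. Define
\begin{equation*}
h\dfn\log\frac{P_2}{P_1},\qquad V\dfn\alpha\beta\,{\rm Var}_{Q^*}h>0,\qquad\kappa\dfn2\alpha\beta V,\qquad u(Q)\dfn f(Q)-f(Q^*).
\end{equation*}
Note that $\log(Q^*/P_1)=R+\beta h$ and $\log(Q^*/P_2)=R-\alpha h$.

\begin{lemma}\label{lem:local}
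\begin{enumerate}[(i)]
\item $u(Q)^2\leq(\kappa+o(1))D(Q\|Q^*)$ as $Q\to Q^*$.
\item For all $u$ near $0$ there is $Q_{[u]}$ with $u(Q_{[u]})=u$ and $D(Q_{[u]}\|Q^*)=(1+o(1))u^2/\kappa$ as $u\to0$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
We have $u(Q)=\alpha D(Q\|Q^*)+\alpha\beta(\Ex_Qh-\Ex_{Q^*}h)$ and $D(Q\|Q^*)=(\frac12+o(1))\chi^2(Q\|Q^*)$. The Cauchy--Schwarz inequality $(\Ex_Qh-\Ex_{Q^*}h)^2\leq\chi^2(Q\|Q^*)\,{\rm Var}_{Q^*}h$ gives (i). It is an equality on the line $Q=Q^*\cdot(1+t(h-\Ex_{Q^*}h))$. Along this line $u(Q)=Vt+O(t^2)$, which gives (ii).
\end{IEEEproof}

\begin{theorem}\label{thm:pair}
For distinct fully supported $P_1,P_2$ and $\mb{Q}=\PX$, we have $E_M<R$ for every $M$, and
\begin{equation*}
\lim_{M\to\infty}M^2(R-E_M)=2\pi^2\alpha\beta V.
\end{equation*}
\end{theorem}
\begin{IEEEproof}
Write $u_j=u(Q_j)$. By (\ref{eq:identity}), a chain has value at most $R-\delta$ in (\ref{eq:chain}) if and only if
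\begin{equation}\label{eq:step}
u_j-u_{j-1}\geq\delta+D(Q_j\|Q^*)\qquad\text{for all }j.
\end{equation}
For $\delta>0$, let $M(\delta)$ be the largest number of steps in such a chain. It is finite because $u$ is bounded. The infimum in (\ref{eq:chain}) is attained by compactness, so $R-E_M\geq\delta$ if and only if $M\leq M(\delta)$. Since $E_M$ is non-decreasing, both assertions follow once we show that $M(\delta)\sim\pi\sqrt{\kappa/\delta}$ as $\delta\to0$.

Let $\ell(u)\dfn\delta+u^2/\kappa$, and let $\nu$ be the measure with density $1/\ell$. Its total mass is $\pi\sqrt{\kappa/\delta}$, of which at most $2\kappa/\rho$ lies outside $[-\rho,\rho]$. Fix $\eta\in(0,1)$. For a small enough $\rho>0$, all small $\delta$ and all $|u|\leq\rho$:
\begin{enumerate}[(a)]
\item $\delta+D(Q\|Q^*)\geq(1-\eta)\ell(u)$ whenever $u(Q)=u$. This is Lemma \ref{lem:local}(i) in a neighborhood of $Q^*$, and outside it $D(Q\|Q^*)\geq\rho^2/\kappa$.
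\item $\delta+D(Q_{[u]}\|Q^*)\leq(1+\eta)\ell(u)$, by Lemma \ref{lem:local}(ii).
\item $|\ell(u')/\ell(u)-1|\leq\eta$ whenever $|u'-u|\leq2\ell(u)$, because the derivative of $\ell$ is small near $0$.
\end{enumerate}
In a chain satisfying (\ref{eq:step}), each step with $|u_j|\leq\rho$ has $\nu([u_{j-1},u_j])\geq\frac{1-\eta}{1+\eta}$ by (a) and (c). Each other step has length at least $\inf\{D(Q\|Q^*):|u(Q)|\geq\rho\}>0$, so the number of those is bounded independently of $\delta$. Hence $M(\delta)\leq\frac{1+\eta}{1-\eta}\pi\sqrt{\kappa/\delta}+O(1)$.

For the other direction, start at $u=\rho$ and iterate $u\mapsto u-(1+\eta)\ell(u)$ until the interval $[-\rho,\rho]$ is left. By (b), the distributions $Q_{[u]}$ at the points inside the interval, in increasing order of $u$, satisfy (\ref{eq:step}). By (c), every step has $\nu$-mass at most $\frac{1+\eta}{1-\eta}$. Hence $M(\delta)+1\geq\frac{1-\eta}{1+\eta}(\pi\sqrt{\kappa/\delta}-2\kappa/\rho)$. As $\eta$ is arbitrary, the proof is complete.
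\end{IEEEproof}

The count of steps is the same calculation that gives the passage time through a near-tangency in the theory of intermittency \cite{PomeauManneville}.

\section{A Growing Number of Messages}\label{sec:grow}
We now let $M$ depend on $n$. Fix $\eps\in(0,1)$, and call a protocol \textit{feasible} if $\pfa(\Omega_n|Q)\leq\eps$ for all $Q\in\PX$. Unlike in Section \ref{sec:char}, the constraint is imposed at each $n$. Both converses below rely on this, since they use noise distributions that vary with $n$.

\subsection{Known Signal Distributions}
Keep the setting of Section \ref{subsec:pair}. Let $p_n(M)$ be the infimum of $\pmd$ over feasible $M$-protocols. Let $\Phi$ be the standard normal distribution function, $z\dfn\Phi^{-1}(1-\eps)$ and $\sigma\dfn\sqrt{nV}$. Define the loss $\Delta_n(M)$ by
\begin{equation*}
-\log p_n(M)=nR-z\sigma-\Delta_n(M).
\end{equation*}
The term $nR-z\sigma$ is the classical second-order benchmark \cite{Strassen} for a centralized detector that knows the noise to be $Q^*$. In particular,
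\begin{equation}\label{eq:benchmark}
\inf_M\Delta_n(M)\geq-o(\sqrt n).
\end{equation}
To see this, let $L$ be the log-likelihood ratio of $(Q^*)^n$ to $P_1^{n_1}\times P_2^{n_2}$. Under $Q^*$ it has mean $nR+O(1)$ and variance $\sigma^2+O(1)$. Any feasible test has $1-\eps\leq e^t\pmd+\Pr(L>t)$ for every $t$, and the central limit theorem gives (\ref{eq:benchmark}).

For $x,s>0$ and a standard normal $Z$, let
\begin{equation*}
\Psi(x,s)\dfn\Ex\min\Big\{1,\frac{(z+x+Z)_+}{s}\Big\}=\int_0^1\Phi(z+x-st)\,dt .
\end{equation*}
This is the probability that a randomly shifted grid of spacing $s$ meets an interval of length $(z+x+Z)_+$. As $s$ grows, $\Psi$ decreases strictly from $\Phi(z+x)>1-\eps$ to $0$. Let $s(x)$ be the unique solution of $\Psi(x,s)=1-\eps$. It is continuous and strictly increasing in $x$. Finally, let
\begin{equation*}
\Lambda(x)\dfn\int_{-\infty}^\infty\frac{dw}{s(x+w^2)} .
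\end{equation*}

\begin{theorem}\label{thm:main}
Let $P_1\neq P_2$ have full support and let $\eps\in(0,1)$. If $M_n\to\infty$ and $M_n=o(\sqrt{n/\log n})$, then
\begin{equation*}
\Delta_n(M_n)=(1+o(1))\,\sigma\,\Lambda^{-1}\Big(\frac{M_n}{\sqrt{2\alpha\beta\sigma}}\Big).
\end{equation*}
This is of order $n/M_n^2$ throughout the range, and
\begin{equation*}
\frac{M_n^2\,\Delta_n(M_n)}{2\pi^2\alpha\beta V n}\longrightarrow
\begin{cases}(1-\eps)^2&\text{if }M_n/n^{1/4}\to0,\\ 1/4&\text{if }M_n/n^{1/4}\to\infty.\end{cases}
\end{equation*}
\end{theorem}

\begin{corollary}
For such $P_1,P_2,\eps$ and an arbitrary sequence $M_n$, we have $-\log p_n(M_n)=nR+\sqrt{nV}\,\Phi^{-1}(\eps)+o(\sqrt n)$ if and only if $M_n/n^{1/4}\to\infty$.
\end{corollary}
\begin{IEEEproof}
The loss is non-increasing in $M$. If $M_n/n^{1/4}\to\infty$, apply the theorem to $\min\{M_n,\lfloor n^{1/3}\rfloor\}$ and use (\ref{eq:benchmark}). If $M_n\leq Kn^{1/4}$ along a subsequence, apply it to $\lceil Kn^{1/4}\rceil$.
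\end{IEEEproof}

The proof of Theorem \ref{thm:main} needs some estimates that are uniform in $x$.

\begin{lemma}\label{lem:s}
\begin{enumerate}[(i)]
\item $s(x)/x$ tends to $2$ as $x\to0$ and to $1/(1-\eps)$ as $x\to\infty$. It is bounded above and away from zero, and $\sup_x|s(rx)/s(x)-1|\to0$ as $r\to1$.
\item For each positive $r\neq1$ there is $c_r>0$ such that $|\Psi(x,rs(x))-(1-\eps)|\geq c_r\min\{x,1\}$ for all $x>0$.
\item $\Lambda$ is a continuous decreasing bijection of $(0,\infty)$. The product $\sqrt x\Lambda(x)$ tends to $\pi/2$ as $x\to0$ and to $(1-\eps)\pi$ as $x\to\infty$. For each $r>1$, $\sup_x\Lambda(rx)/\Lambda(x)<1$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Locally uniformly in $r>0$,
\begin{equation*}
\Psi(x,rx)=1-\eps+\Phi'(z)(1-r/2)x+O(x^2)\quad(x\to0),\qquad\Psi(x,rx)\to\min\{1,1/r\}\quad(x\to\infty).
\end{equation*}
This gives the limits in (i). The function $\log s(e^t)-t$ is therefore bounded and uniformly continuous, which gives the rest of (i). The ratio $|\Psi(x,rs(x))-(1-\eps)|/\min\{x,1\}$ is continuous and positive, and by the display it has positive limits at both ends. This gives (ii). Next,
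\begin{equation}\label{eq:Lambda}
\Lambda(x)=\int_{-\infty}^\infty\frac{\sqrt x\,dt}{s(x(1+t^2))},
\end{equation}
so continuity and the limits in (iii) follow by dominated convergence. Lastly, $\Lambda(rx)/\Lambda(x)$ is continuous, is less than one, and tends to $r^{-1/2}$ at both ends.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
Let $x=x_n>0$ be any sequence for which $\Delta\dfn\sigma x$ satisfies
\begin{equation}\label{eq:range}
\Delta/\log n\to\infty,\qquad\Delta/n\to0 .
\end{equation}
Put $\gamma\dfn nR-\sigma(z+x)$ and $M^*(x)\dfn\sqrt{2\alpha\beta\sigma}\,\Lambda(x)$. By Lemma \ref{lem:s}(iii), $M^*(x)$ is of order $\sqrt{n/\Delta}$, so it tends to infinity. We prove that for each $\eta\in(0,1)$ and all large $n$:
\begin{enumerate}[(A)]
\item some feasible protocol with at most $(1+2\eta)M^*(x)$ messages has $\pmd\leq(n+1)^{2d}e^{-\gamma}$;
\item every feasible $M$-protocol with $\pmd\leq e^{-\gamma}$ has $M\geq(1-\eta)M^*(x)$.
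\end{enumerate}
These claims imply the theorem. Define $x_n$ by $M^*(x_n)=M_n$. Then $\sigma x_n$ is of order $n/M_n^2$, so (\ref{eq:range}) holds. Fix $r>1$, and apply (A) to $rx_n$ and (B) to $x_n/r$. By Lemma \ref{lem:s}(iii), a small enough $\eta$ gives
\begin{equation*}
\sigma x_n/r\leq\Delta_n(M_n)\leq r\sigma x_n+O(\log n).
\end{equation*}
Hence $\Delta_n(M_n)\sim\sigma x_n$. The two explicit limits follow from those of $\sqrt x\Lambda(x)$.

\smallskip
\textit{Gaussian approximation.} For a noise distribution $Q$, let $L_i\dfn\log(Q^{n_i}/P_i^{n_i})$, evaluated at the samples of Sensor $i$, and let
\begin{equation*}
y\dfn x+nD(Q\|Q^*)/\sigma .
\end{equation*}
Restrict $Q$ to a small fixed neighborhood of $Q^*$. There $\log(Q/P_i)$ is bounded, and its standard deviation under $Q$ is a Lipschitz function of $Q$. By Pinsker's inequality, the standard deviations of $L_1$ and $L_2$ differ from $\sqrt\beta\sigma$ and $\sqrt\alpha\sigma$ by $O(\sqrt{\sigma y})$. Lemma \ref{lem:facts}(iii) then provides independent standard normals $Z_1,Z_2$ and an event $\m{G}$, of probability $1-O(1/n)$ under $Q$, on which $|Z_1|,|Z_2|\leq\sqrt{2\log n}$ and
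\begin{equation}\label{eq:coupling}
|L_1-nf(Q)-\sqrt\beta\sigma Z_1|\leq\xi,\qquad|L_2-ng(Q)-\sqrt\alpha\sigma Z_2|\leq\xi,\qquad\xi\dfn C\sqrt{\sigma y\log n}.
\end{equation}
The constants do not depend on $Q$. Since $\sigma y\geq\Delta$, we have $\xi=o(\sigma y)$ uniformly. With the standard normal $Z\dfn\sqrt\beta Z_1+\sqrt\alpha Z_2$, identity (\ref{eq:identity}) gives, on $\m{G}$,
\begin{equation}\label{eq:length}
|L_1+L_2-\gamma-\sigma(z+y+Z)|\leq2\xi .
\end{equation}
Thresholds will be placed on the scale $b\dfn\sqrt{\kappa n\sigma}$, for which $b/\sigma=\sqrt{2\alpha\beta\sigma}$.

\smallskip
\textit{Proof of (A).} Define
\begin{equation*}
w(a)\dfn\frac{a-nf(Q^*)}{b},\qquad q(a)\dfn\frac{1+\eta}{\sigma\,s(x+w(a)^2)},
\end{equation*}
so that $\int q=(1+\eta)M^*(x)$. Let the seed $U$ be uniform on $[0,1]$. Take as thresholds all $a$ for which $\int_{-\infty}^aq-U$ is an integer. There are at most $\int q+1$ of them, and a given interval $I$ contains one with probability $\min\{1,\int_Iq\}$. Add a fixed grid on $[0,\gamma]$ of mesh at most $n\rho/2$ that includes both endpoints, where $\rho>0$ is a small constant chosen below. This adds $O(1)$ thresholds. By (\ref{eq:thr}), it remains to check that the threshold protocol of level $\gamma$ is feasible. Since $F_i-L_i=n_iD(\pi_i\|Q)\geq0$, the interval $[\gamma-F_2,F_1]$ contains $I\dfn[\gamma-L_2,L_1]$.

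Suppose first that $D(Q\|Q^*)>\rho$. Then $L_1+L_2-\gamma$ has mean at least $n\rho-O(\sqrt n)$. Its variance is $O(n)$ uniformly over $\PX$, because the $P_i$ have full support and $t\log^2t$ is bounded on $[0,1]$. By Chebyshev's inequality, $[\gamma-F_2,F_1]$ has length at least $n\rho/2$ with probability $1-O(1/n)$. As $F_1,F_2\geq0$, this interval contains $0$, contains $\gamma$, or lies inside $[0,\gamma]$. In each case it contains a grid point.

Suppose next that $D(Q\|Q^*)\leq\rho$. Let $r\dfn(1+\eta)^{-1/2}$. By Lemma \ref{lem:s}(i), we can fix $\theta\in(0,1)$ so that
\begin{equation}\label{eq:theta}
\frac{s((1+2\theta)^2y)}{1+\eta}\leq r\,s(y')\qquad\text{for all }y>0,\text{ where }y'\dfn(1-\theta)y .
\end{equation}
On $\m{G}$, every $a\in[L_1-\sigma s(y),L_1]$ has $|a-nf(Q)|=O(\sqrt{n\log n}+\sigma y)$. Since $\Delta\leq\sigma y\leq\Delta+n\rho$,
\begin{equation*}
\frac{|a-nf(Q)|}{b\sqrt y}=O\Big(\sqrt{\frac{\log n}{\Delta}}+\sqrt{\rho+\frac\Delta n}\Big),
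\end{equation*}
which is at most $\theta$ for small $\rho$ and large $n$. For small $\rho$, Lemma \ref{lem:local}(i) also gives $n|u(Q)|\leq(1+\theta)b\sqrt{y-x}$. Therefore $|w(a)|\leq\sqrt{y-x}+2\theta\sqrt y$, and so $x+w(a)^2\leq(1+2\theta)^2y$. By (\ref{eq:theta}), $q\geq1/(\sigma rs(y'))$ throughout $[L_1-\sigma s(y),L_1]$, an interval longer than $\sigma rs(y')$. By (\ref{eq:length}), $I$ has length at least $\sigma(z+y'+Z)_+$ on $\m{G}$ when $n$ is large. The acceptance probability is thus at least
\begin{equation*}
\Ex\min\Big\{1,\int_Iq\Big\}\geq\Psi(y',rs(y'))-O(1/n)\geq1-\eps+c_r\min\{y',1\}-O(1/n),
\end{equation*}
where Lemma \ref{lem:s}(ii) was used. Since $y'\geq(1-\theta)\Delta/\sigma$, this is at least $1-\eps$ for large $n$, uniformly in $Q$.

\smallskip
\textit{Proof of (B).} We may assume $M\leq n$. We first extract thresholds from an arbitrary protocol. For each nonempty rectangle in (\ref{eq:rect}), let
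\begin{equation*}
a_m\dfn-\log P_1^{n_1}(A_m),\qquad a_m'\dfn-\log P_2^{n_2}(B_m).
\end{equation*}
Let $\mu(J)$ be the expected number of the points $a_m$ in a set $J$, the expectation being over the seed. The measure $\mu$ has mass at most $M$ and does not depend on $Q$.

By Markov's inequality, outside a set of seeds of probability $1/n$ the conditional miss-detection probability is at most $ne^{-\gamma}$. For the remaining seeds, $a_m+a_m'\geq\gamma-\log n$ for all $m$. Moreover, for any $Q$,
\begin{equation*}
Q^{n_1}\big(A_m\cap\{L_1<a_m-2\log n\}\big)\leq n^{-2}e^{a_m}P_1^{n_1}(A_m)=n^{-2},
\end{equation*}
and likewise for $B_m$, $L_2$ and $a_m'$. So, apart from an event of probability at most $3/n$, acceptance implies that some $a_m$ lies in
\begin{equation*}
I^+\dfn[\gamma-L_2-3\log n,\ L_1+2\log n].
\end{equation*}
The seed is independent of the samples. Feasibility therefore yields, for every $Q$,
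\begin{equation}\label{eq:pierce}
1-\eps-3/n\leq\Ex\min\{1,\mu(I^+)\}.
\end{equation}

We now average (\ref{eq:pierce}) over many noise distributions. Fix $\theta>0$ and $t_1<t_2$, let $\bar t\dfn\max\{|t_1|,|t_2|\}$, and define
\begin{equation*}
W\dfn nf(Q^*)+b\sqrt x\,[t_1,t_2),\qquad\bar y\dfn(1+\theta)x(1+\bar t^{\,2}).
\end{equation*}
The window $W$ has length $|W|=(t_2-t_1)\sqrt{\kappa n\Delta}$. For $a\in W$ take $Q=Q_{[u]}$ with $u=a/n-f(Q^*)$, so that $nf(Q)=a$. Here $u=O(\sqrt{\Delta/n})\to0$, and Lemma \ref{lem:local}(ii) gives $y\leq(1+o(1))x(1+\bar t^{\,2})$ uniformly in $a$. With $\bar\xi\dfn C\sqrt{\sigma\bar y\log n}=o(\Delta)$, for large $n$ we thus have $\xi\leq\bar\xi$ and $\sigma(\bar y-y)\geq2\bar\xi+5\log n$.

Let $I_0$ be the closed interval with right endpoint $\sqrt\beta\sigma Z_1+\bar\xi+2\log n$ and length $\sigma(z+\bar y+Z)$. Take $I_0$ to be empty if this length is negative or if some $|Z_i|$ exceeds $\sqrt{2\log n}$. Then:
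\begin{enumerate}[(a)]
\item the law of $I_0$ does not depend on $a$;
\item $I^+\subseteq a+I_0$ on $\m{G}$, by (\ref{eq:coupling}) and the identity $\gamma-ng(Q)=a-\sigma(z+y)$;
\item $I_0\subseteq[-\ell_n,\ell_n]$ for a deterministic $\ell_n=O(\sqrt{n\log n}+\Delta)$, and $\ell_n=o(|W|)$ by (\ref{eq:range}).
\end{enumerate}
Let $W^-$ be $W$ shortened by $\ell_n$ at each end. By (c) and Fubini's theorem, $\int_{W^-}\mu(a+I_0)\,da\leq\mu(W)|I_0|$. Average (\ref{eq:pierce}) over $a$ uniform in $W^-$. Using (a), (b) and the concavity of $\min\{1,\cdot\}$, we find that $\mu(W)>0$ and
\begin{equation*}
1-\eps-O(1/n)\leq\Ex\min\Big\{1,\frac{\mu(W)|I_0|}{|W^-|}\Big\}\leq\Psi\Big(\bar y,\frac{|W^-|}{\sigma\mu(W)}\Big).
\end{equation*}
Since $n\min\{\bar y,1\}\to\infty$, Lemma \ref{lem:s}(ii) forces the second argument of $\Psi$ to be less than $(1+\theta)s(\bar y)$ for large $n$. That is,
\begin{equation}\label{eq:window}
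\mu(W)\geq(1-o(1))\,\sqrt{2\alpha\beta\sigma}\;\frac{\sqrt x\,(t_2-t_1)}{(1+\theta)\,s(\bar y)} .
\end{equation}

Partition $[-K,K)$ into finitely many intervals $[t_1,t_2)$ of length at most $\theta$, and sum (\ref{eq:window}) over the corresponding disjoint windows. For $t\in[t_1,t_2)$ we have $1+\bar t^{\,2}\leq e^\theta(1+t^2)$. By Lemma \ref{lem:s}(i), the ratio $s(\bar y)/s(x(1+t^2))$ therefore tends to one as $\theta\to0$, uniformly in $x$ and $t$. The same lemma shows that the range $|t|>K$ contributes a fraction $O(1/K)$ of the integral (\ref{eq:Lambda}), uniformly in $x$. Taking $K$ large and $\theta$ small gives $M\geq(1-\eta)M^*(x)$ for all large $n$.
\end{IEEEproof}

The exponent $1/4$ has a simple origin. Every noise distribution within distance of order $n^{-1/4}$ from $Q^*$ is least favorable up to $O(\sqrt n)$. Over these distributions the statistic $F_1$ sweeps a range of order $n^{3/4}$, and all of this range must be resolved to accuracy $o(\sqrt n)$.

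\subsection{Unknown Signal Distributions}
The optimal rule of \cite{Shayevitz} attains $R(P_1,P_2)$ for all pairs at once, whereas a threshold protocol is tuned to the given families. To measure the cost of this universality, fix $\tau\in(0,1/|\m{X}|)$, let $\mb{K}\dfn\{P\in\PX:\min_xP(x)\geq\tau\}$, and define
\begin{equation*}
\Delta_n^{\rm univ}(M)\dfn\inf_{\Omega_n}\ \sup_{P_1,P_2\in\mb{K}}\big\{nR(P_1,P_2)+\log\pmd(\Omega_n|P_1,P_2)\big\},
\end{equation*}
where the infimum is over feasible $M$-protocols.

\begin{theorem}\label{thm:univ}
There are constants $c_0,C_0>0$, depending only on $\alpha,\eps,\tau$ and $d$, such that for all large $n$ and all $1\leq M\leq n^d$,
\begin{equation*}
c_0\,nM^{-1/d}-C_0\sqrt n\ \leq\ \Delta_n^{\rm univ}(M)\ \leq\ C_0\,nM^{-1/d}+C_0\sqrt n .
\end{equation*}
\end{theorem}
\begin{IEEEproof}
For the upper bound, use the metric $\|\sqrt Q-\sqrt{Q'}\|_2$. It identifies $\PX$ with part of a $d$-dimensional sphere, so $\PX$ can be partitioned into at most $M$ cells of diameter $O(M^{-1/d})$. Sensor 1 sends the cell containing $\pi_1$. Sensor 2 raises an alarm unless $\pi_2$ is within $C/\sqrt n$ of that cell. By Lemma \ref{lem:facts}(ii) and Markov's inequality, this protocol is feasible for a large constant $C$. The function $t^2\log t^2$ has a bounded derivative on $[0,1]$, so $D(\cdot\|P)$ is Lipschitz in this metric, uniformly over $P\in\mb{K}$. By (\ref{eq:identity}), every accepted pair of types thus satisfies
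\begin{equation*}
\alpha D(\pi_1\|P_1)+\beta D(\pi_2\|P_2)\geq R(P_1,P_2)-O(M^{-1/d}+n^{-1/2}).
\end{equation*}
Lemma \ref{lem:facts}(i) now gives the upper bound.

For the lower bound, choose $\varphi_0>0$ and then a ball $\mb{B}\subseteq\mb{K}$ around the uniform distribution, both so small that the following hold for all $Q,Q'\in\mb{B}$:
\begin{enumerate}[(a)]
\item for every $\varphi:\m{X}\to[-\varphi_0,\varphi_0]$, the distributions proportional to $Q'e^{\beta\varphi}$ and $Q'e^{-\alpha\varphi}$ lie in $\mb{K}$;
\item $D(Q\|Q')\leq\frac12\beta\varphi_0\|Q-Q'\|_1$, which is possible since $D(Q\|Q')=O(\|Q-Q'\|_1^2)$ on $\mb{K}$.
\end{enumerate}
Let $N+1=\lceil2(M+1)/(1-\eps)\rceil$. The ball is $d$-dimensional, so it contains points $Q_0,\dots,Q_N$ at pairwise distances at least a constant times $M^{-1/d}$. Apply Lemma \ref{lem:collision} to a feasible $M$-protocol with $\eps'=\eps$ and $\theta=(1-\eps)/6$, for which $c\geq1$. It returns a pair $i<j$. Now choose
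\begin{equation*}
\varphi=\varphi_0\,{\rm sign}(Q_i-Q_j),\qquad P_1\propto Q_je^{\beta\varphi},\qquad P_2\propto Q_je^{-\alpha\varphi}.
\end{equation*}
By (a), $P_1,P_2\in\mb{K}$. For this pair $Q^*=Q_j$, so $R=\alpha D(Q_j\|P_1)+\beta D(Q_j\|P_2)$. Using (b),
\begin{equation*}
\alpha D(Q_i\|P_1)+\beta D(Q_j\|P_2)-R=\alpha D(Q_i\|Q_j)-\alpha\beta\varphi_0\|Q_i-Q_j\|_1\leq-\tfrac12\alpha\beta\varphi_0\|Q_i-Q_j\|_1 .
\end{equation*}
In Lemma \ref{lem:collision} we may take $K=\log(1/\tau)$, and its last term is $O(\log n)$ because $M\leq n^d$. The lower bound follows.
\end{IEEEproof}

A loss of order $\sqrt n$ is already incurred by the centralized universal tests analyzed in \cite{Harsha}. By Theorem \ref{thm:univ}, separated sensors can keep the loss to that order if and only if $M$ is at least a constant multiple of $n^{d/2}$. The $d\log_2n$ bits needed to send a type can therefore be cut to $\frac d2\log_2n+O(1)$, and no further.

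\end{document}
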